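# Sample complexity of confirming a $Q$-matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** A complete $Q$-matrix can be learned from test responses, but completeness is itself a property of the unknown matrix. We study rules for the DINA model that either report a $Q$-matrix or abstain, and that rarely report a wrong one, whatever the true matrix and attribute distribution. With $k$ attributes, no such rule can confirm a complete matrix from fewer than $\sqrt k$ subjects. For every $\eta>0$, order $k^{1-\eta}$ subjects are needed in the worst case over populations whose conditional mastery probabilities lie in $[\delta,1-\delta]$, for some $\delta=\delta(\eta)>0$. Both bounds are nearly attained. For such populations and $m$ sparse, discriminating items, $O(k+\log m)$ subjects suffice, and $O(\sqrt k\log^{3/2}k+\log m)$ suffice if the attributes are independent. The upper bounds require either known guessing probabilities and a complete matrix with two items per attribute, or two single-attribute items per attribute.

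## 1. Introduction

Cognitive diagnosis infers which of $k$ skills, or attributes, a subject has mastered from the responses to $m$ test items. The attributes required by each item are recorded in an $m\times k$ binary matrix, the $Q$-matrix [16]. In the DINA model [7], a subject can solve an item if he or she has all the required attributes, and the response is then perturbed by slipping and guessing.

Liu, Xu and Ying [10] proved that the $Q$-matrix can be learned from the responses alone. Their main assumptions are that the guessing probabilities are known, that all $2^k$ attribute profiles occur, that each attribute is required by two items, and that the true matrix is complete. Completeness means that each attribute has an item requiring nothing else. Their estimator searches over all binary matrices and all attribute distributions. Their theorem therefore excludes every competitor, including those that violate the assumptions. They ask how the rate of convergence depends on $k$ and $m$.

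Later work removed the assumption of known guessing [2], treated more general models [18], and found necessary and sufficient conditions for joint identifiability of all parameters [4]. Lin and Xu [9] recently dispensed with completeness, again allowing competitors with degenerate attribute distributions. Consistency in growing dimension is established in [5], under regularity conditions on the truth. To our knowledge, none of this work determines how many subjects are needed to exclude every competitor.

That question differs from estimation. If the regularity conditions are taken on trust, order $\log m$ subjects recover $Q$ (Remark 3.1). But an analyst who does not know $Q$ does not know that it is complete. We therefore consider *honest* rules, which may abstain but have a small probability of reporting a wrong matrix under every DINA model with $k$ attributes. A rule *confirms* $Q$ if it also reports $Q$ with high probability.

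The purpose of this paper is to find the cost of confirmation. The table summarizes the results. The sufficient sample sizes assume conditions A1–A4 of Section 2, with A1 strengthened if guessing is unknown. The necessary ones hold for every complete matrix, even without noise. The constant $\delta$ bounds the conditional mastery probabilities away from 0 and 1.

| Attributes | Necessary | Sufficient |
|---|---|---|
| independent | $\sqrt k$ | $O(\sqrt k\log^{3/2}k+\log m)$ |
| dependent, worst case | order $k^{1-\eta}$ if $\delta\le\delta(\eta)$ | $O(k+\log m)$ |

Thus the conclusion of [10] can be reached with far fewer than $2^k$ subjects, but not with a logarithmic number. The theorems also interpolate between the two rows.

Several ideas are borrowed. Gaps between estimation and honest inference are familiar in regression [8, 11], and learners that may abstain appear in [14]. Our first lower bound is a birthday argument, as in distribution testing [12]. The second combines moment matching with control of repeated draws, as in [13]; the new part is a construction that fits within $k$ conjunctive attributes. The upper bounds use the shifted moments and moment ratios of [10], a submatrix scan as in [1], and a positive-definiteness argument related to Welch's bound [17].

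The paper is arranged as follows. Section 2 gives the model and the lower bounds. Section 3 constructs an honest rule when guessing is known, and Section 4 extends it to unknown guessing. Section 5 discusses what remains open. Section 6 contains the proofs, except those of two key propositions, which are in the Appendix.

## 2. Model specifications and lower bounds

### 2.1. Basic model specifications

Let $m\ge k\ge4$ be known, and write $[k]=\{1,\dots,k\}$. A subject has an attribute profile $\mathbf A\in\{0,1\}^k$ with distribution $\mathbf p$. Item $i$ requires the attributes $q_i=\{j:Q_{ij}=1\}$, and $\xi^i=\prod_{j\in q_i}A^j$ indicates whether the subject can solve it. Given $\mathbf A$, the binary responses $R^1,\dots,R^m$ are independent, with
$$P(R^i=1\mid\mathbf A)=g_i+d_i\xi^i,\qquad d_i=c_i-g_i,\qquad 0\le g_i\le c_i\le1 .$$
We write $\theta=(Q,\mathbf p,c,g)$ and $\mu_i=ER^i$. The data are the responses of $N\ge1$ independent subjects, indexed by a subscript $r$.

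An item is *pure* if it requires exactly one attribute, and $Q$ is *complete* if each attribute has a pure item. We write $Q\sim Q'$ if the matrices agree up to a permutation of columns. Throughout, $\alpha\in(0,1/4]$ is fixed.

**Definition 2.1.** A *rule* is a possibly randomized function of the data that either reports a matrix, up to $\sim$, or abstains. It is *honest* if
$$P_\theta(\text{it reports some }Q'\nsim Q)\le\alpha$$
for every $\theta$, where $Q$ may be any $m\times k$ binary matrix and $\mathbf p$ any distribution. If $g$ or $(c,g)$ is known, this is required only at the known values. The rule *confirms* $\theta$ if $P_\theta(\text{it reports }Q)\ge1-\alpha$.

**Remark 2.1.** An honest rule gives a confidence set for $Q$, namely the reported class or, on abstention, all classes. Conversely, a confidence set gives an honest rule that reports when the set is a single class. Our results therefore describe when a confidence set for $Q$ can shrink to one point.

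### 2.2. Example

Let $Q$ be complete, let there be no slipping or guessing, and suppose that $N<k$. Create one attribute for each subject, required by exactly the items that the subject got wrong. Fill the remaining columns with ones. The resulting matrix is not equivalent to $Q$, yet it reproduces the data if each subject lacks only his or her own attribute. The objective function of [10] vanishes at both matrices, so it cannot single out $Q$.

However, a population with fewer than $k$ types would produce two identical subjects after about $\sqrt k$ draws. The absence of such a coincidence is evidence against this competitor. Other competitors avoid exact repeats by letting each subject lack several attributes. The problem is to determine how well they can hide.

### 2.3. Basic results

Fix $\delta\in(0,1/2]$ and an integer $w\ge1$. The following conditions describe the parameters that we wish to confirm. They are never imposed on competitors.

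- **A1** $Q$ is complete, and each attribute is required by at least two items.
- **A2** Each item requires at least one and at most $w$ attributes.
- **A3** $c_i-g_i\ge\delta$ for every $i$.
- **A4** $\delta\le P(A^j=1\mid A^l,\ l\ne j)\le1-\delta$ for every $j$.

Condition A1 consists of C1 and C5 of [10], and A4 is a quantitative form of their positivity condition C4. Condition A4 holds for independent attributes with mastery rates in $[\delta,1-\delta]$. It is a system of linear inequalities in $\mathbf p$, so it is preserved under mixing. In particular it covers higher-order models [3] whose mastery probabilities stay in that interval.

**Definition 2.2.** The *dependence index* $\Delta(\mathbf p)$ is the least value of $(\sum_B|B|^2)^{1/2}$ over all partitions of the attributes into mutually independent groups $B$.

Always $\sqrt k\le\Delta(\mathbf p)\le k$, and the lower end corresponds to independent attributes.

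**Theorem 2.3.** *Let $Q$ be complete, let $c$ and $g$ be known, and let $N\le k/2$. For every $\mathbf p$, every honest rule satisfies*
$$P_\theta(\text{it reports }Q)\le\alpha\exp(N^2/k).$$
*In particular, no honest rule confirms $\theta$ when $N<\sqrt k$.*

**Theorem 2.4.** *For every integer $J\ge1$ there is a $\delta_J>0$, depending only on $J$, with the following property. Let $Q$ be complete, let $c$ and $g$ be known, let $\sqrt k\le\Delta\le k$, and suppose that*
$$N\le\frac{\Delta^{J/(J+1)}}{18J}.$$
*Then for every honest rule there is a $\mathbf p$ satisfying A4 with $\delta=\delta_J$, and with $\Delta(\mathbf p)\le\Delta$, under which the rule reports $Q$ with probability at most $1/2$.*

**Remark 2.2.** Suppose that $Q$ satisfies A1 and has no zero row. Then both theorems remain true if honesty is required only for strictly positive $\mathbf p$ and for matrices with no zero row and at least two ones in each column. See the paragraph after Lemma 6.1. So it is enough to distrust completeness alone among the conditions C1–C5 of [10].

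## 3. DINA model with known guessing parameters

In this section $g$ is known, while $Q$, $\mathbf p$ and $c$ are not.

### 3.1. Construction of the rule

From now on, a *constant* depends only on $\alpha$, $\delta$ and $w$. Put
$$a=\delta^{5w},\qquad b=\frac{a^2}4,\qquad \beta=\frac{\delta^3}2,\qquad \zeta=\frac{\beta^2}6,\qquad C_1=\frac4\zeta\log\frac8\alpha .$$
Two further constants, an integer $h\ge w$ and a number $\varepsilon>0$, are supplied by Proposition 6.5.

Let $n=\lfloor N/2\rfloor$. The rule abstains unless
$$n\ge C_0\{\sqrt k\log(ek)+\log m\},\tag{3.1}$$
where $C_0$ is a sufficiently large constant. It uses $n$ subjects in Step 1 and another $n$ in Steps 2 and 3.

**Step 1: a candidate.** A *pair* $(i,H)$ consists of an item $i$ and a set $H$ of at most $h$ other items. Define
$$\pi(i,H)=P(\xi^i=0,\ \xi^l=1\text{ for all }l\in H).$$
To bound this probability from below without knowing $c$, put $M(S)=E\prod_{l\in S}(R^l-g_l)$ and
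$$D(i,H)=\max_{S\not\ni i,\ |S|\le w}\bigl\{M(S\cup\{i\})M(H)-M(S)M(H\cup\{i\})\bigr\}.\tag{3.2}$$
Let $\hat D$ and $\hat\mu_i$ be the values of $D$ and $\mu_i$ under the empirical distribution of the first $n$ subjects. Call $(i,H)$ *witnessed* if $\hat D(i,H)\ge\frac23a^{|H|+1}$.

Look for a complete matrix $\tilde Q$ satisfying A2 such that $(i,\{l\})$ is witnessed exactly when $\tilde q_i\not\subseteq\tilde q_l$. Abstain if there is none. Such a matrix is unique up to $\sim$. Indeed, the items that are minimal under inclusion are the pure items, and each row is determined by the pure items below it.

The *anchor* of an attribute is its lowest-numbered pure item in $\tilde Q$. Renumber the items so that item $j$ is the anchor of attribute $j$. Abstain unless every pair $(i,H)$ with $H\subseteq[k]$ and $\tilde q_i\not\subseteq H$ is witnessed.

**Step 2: shared failures.** For a nonempty set $F$ of anchors and a set $G$ of subjects, let
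$$U(F,G)=\frac1{|F||G|}\sum_{j\in F}\sum_{r\in G}(R_r^j-g_j).\tag{3.3}$$
For $1\le s\le k$, let
$$n_s=\bigl\lceil n\,e^{1-\zeta s/2}+C_1\log(ek/s)\bigr\rceil .$$
Abstain if $U(F,G)\le\beta$ for some $F$ and some $G$ with $|G|=n_{|F|}$.

**Step 3: similar subjects.** This step is carried out only if $\varepsilon n<k$. Let
$$K_{rr'}=\sum_{j=1}^k(\hat\mu_j-R_r^j)(\hat\mu_j-R_{r'}^j),\qquad \kappa=\frac{b^2\varepsilon n}{4\log(ek)}.$$
Abstain if $K_{rr'}>\kappa$ for some $r\ne r'$.

If the rule has not abstained, it reports $\tilde Q$.

### 3.2. Honesty and sample size

**Theorem 3.1.** *Suppose that $g$ is known. The rule above is honest. There is a constant $C=C(\alpha,\delta,w)$ such that it confirms every $\theta$ satisfying A1–A4 for which*
$$N\ge C\Bigl[\min\bigl\{k,\ \Delta(\mathbf p)\log^{3/2}(ek)\bigr\}+\log m\Bigr].\tag{3.4}$$

The rule uses neither $\Delta(\mathbf p)$ nor the partition that defines it. Theorems 2.3, 2.4 and 3.1 immediately give the following.

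**Corollary 3.2.** *Suppose that $g$ is known, $g_i\le1-\delta$ for all $i$, and $2k\le m\le e^{\sqrt k}$. For $\sqrt k\le\Delta\le k$, let $N^*(\Delta)$ be the least $N$ at which some honest rule confirms every $\theta$ satisfying A1–A4 and $\Delta(\mathbf p)\le\Delta$. Then, for a constant $C$,*
$$\sqrt k\le N^*(\Delta)\le C\min\{k,\Delta\log^{3/2}(ek)\}.$$
*If $\delta\le\delta_J$, then also $N^*(\Delta)\ge\Delta^{J/(J+1)}/(18J)$.*

**Remark 3.1.** Under A1–A4, Step 1 alone finds $Q$ with probability at least $1-\alpha$ from $O(\log m)$ subjects (Lemma 6.3). The rest of the sample is spent on excluding competitors.

**Remark 3.2.** For independent attributes and large $k$, with $m$ as in the corollary, (3.4) allows $N<k$. In the noiseless model the rule then rejects every wrong matrix, although some of them fit the data exactly (Section 2.2).

## 4. Extension to the situation with unknown guessing probabilities

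When $g$ is also unknown, honesty is required for all $g$. We replace A1 by a stronger condition, which is among those of [2].

- **A1′** Each attribute has at least two pure items.

Only the two statistics that involve $g$ must change. For a pair $(i,H)$, put $T=H\cup\{i\}$ and replace (3.2) by
$$D(i,H)=\min_t\ \max_{S\cap T=\emptyset,\ |S|\le w|T|}\ \Bigl|E\prod_{l\in T}(R^l-t_l)\prod_{l\in S}R^l\Bigr|.\tag{4.1}$$
The minimum is over $t_i\in[\mu_i,1]$ and $t_l\in[0,\mu_l]$ for $l\in H$.

In Step 1, also abstain if $\tilde Q$ violates A1′. Otherwise let $j^*$ be the second pure item of attribute $j$ in $\tilde Q$. Replace (3.3) by
$$U(F,G)=\frac1{|F||G|(|G|-1)}\sum_{j\in F}\ \sum_{r,r'\in G,\ r\ne r'}(R^j_r-R^j_{r'})(R^{j^*}_r-R^{j^*}_{r'}).\tag{4.2}$$

**Theorem 4.1.** *With $c$ and $g$ both unknown, the modified rule is honest. There is a constant $C=C(\alpha,\delta,w)$ such that it confirms every $\theta$ satisfying A1′, A2–A4 and (3.4).*

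The lower bounds apply a fortiori. Under A1′, ignorance of $g$ therefore leaves the table in Section 1 unchanged.

## 5. Discussion

The identifiability theorem of [10] compares a regular truth with arbitrary competitors. We have bounded the sample size needed for that comparison from both sides. Under our conditions, with $m$ polynomial in $k$, its exponent in $k$ is $1/2$ for independent attributes. Under arbitrary dependence, it tends to $1$ as $\delta\to0$. Several questions remain.

First, the bounds for independent attributes differ by a factor $\log^{3/2}k$. We do not know whether any such factor is needed.

Second, we have not found the exact exponent under dependence for a fixed $\delta$. In Theorem 2.4, $\delta_J$ depends on $J$.

Third, the constants in the upper bounds are very large, and Step 2 is an exhaustive search. The rule shows what is statistically possible and is not proposed for practical use.

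Lastly, honesty covers all models with at most $k$ attributes, since zero columns are allowed, but only complete matrices are confirmed. It would be of interest to treat the incomplete identifiable matrices of [9].

## 6. Proofs of the theorems

### 6.1. Several propositions and lemmas

For the lower bounds, we identify a profile with its set $X\subseteq[k]$ of missing attributes. Call $\mathbf p$ *reducible* if there are sets $F_1,\dots,F_k\subseteq[k]$, at least one of size two or more, such that $X$ is almost surely a union of some of them. The empty union is allowed.

**Lemma 6.1.** *If $Q$ is complete and $\mathbf p$ is reducible, then an honest rule reports $Q$ with probability at most $\alpha$ under $(Q,\mathbf p,c,g)$.*

*Proof.* Let $Q'_{it}=1$ if and only if $q_i\cap F_t\ne\emptyset$. Under $Q'$, a subject lacking exactly the attributes in $I$ cannot solve item $i$ precisely when $q_i$ meets $\bigcup_{t\in I}F_t$. Hence $(Q',\mathbf p',c,g)$ has the same response distribution as $(Q,\mathbf p,c,g)$ for some $\mathbf p'$.

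Some column of $Q'$ has ones at items that are pure in $Q$ for two different attributes. No column of $Q$ does. So $Q'\nsim Q$, and honesty at $(Q',\mathbf p',c,g)$ gives the claim. ∎

This proof also yields Remark 2.2. The probability of reporting $Q$ is continuous in $\mathbf p'$, so honesty for strictly positive $\mathbf p'$ suffices. An empty $F_t$ may be replaced by $[k]$, after which each column of $Q'$ dominates a column of $Q$. In both applications the sets $F_t$ cover $[k]$, so $Q'$ has no zero row.

We prove the two upper bounds together. Call $\theta$ *regular* if it satisfies A2–A4 together with A1 (known $g$) or A1′ (unknown $g$). Write $d_S=\prod_{l\in S}d_l$. By A4, any specified values of $s$ attributes have probability at least $\delta^s$.

**Lemma 6.2.** *Let $(i,H)$ be a pair and $T=H\cup\{i\}$.*

*(a) For every $\theta$, $D(i,H)\le d_T\,\pi(i,H)$.*

*(b) Suppose that $\theta$ is regular, that $q_i\not\subseteq\bigcup_{l\in H}q_l$, and that $T$ contains at most one pure item of each attribute. Then $D(i,H)\ge a^{|H|+1}$.*

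*Proof.* *Known $g$.* Let $P_S$ be the probability that $\xi^l=1$ for all $l\in S$. Then $M(S)=d_SP_S$, and the expression maximized in (3.2) equals
$$d_Td_S\,(P_{S\cup\{i\}}P_H-P_SP_T).$$
The bracket is at most $P_S(P_H-P_T)=P_S\,\pi(i,H)$. This proves (a).

For (b), fix one pure item for each attribute. If $i$ is one of these, let $S$ consist of another item requiring the same attribute. Otherwise let $S$ consist of the fixed pure items of the attributes in $q_i$. In both cases $i\notin S$, $|S|\le w$ and $P_{S\cup\{i\}}=P_S\ge\delta^w$. Also $\pi(i,H)\ge\delta^{w|H|+1}$. Therefore
$$D(i,H)\ge\delta^{|H|+1}\delta^w\delta^w\delta^{w|H|+1}=\delta^{(w+1)(|H|+2)}\ge a^{|H|+1}.$$

*Unknown $g$.* Put $f_t=\prod_{l\in T}(R^l-t_l)$. The choice $t_i=c_i$ and $t_l=g_l$ for $l\in H$ is admissible, and it gives
$$E(f_t\mid\mathbf A)=-d_T(1-\xi^i)\prod_{l\in H}\xi^l .$$
Conditional independence now proves (a).

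For (b), let $V=\bigcup_{l\in T}q_l$, so that $|V|\le w|T|$. Choose $j_0\in q_i\setminus\bigcup_{l\in H}q_l$. For each $j\in V$ choose a pure item $\bar j$ of attribute $j$ outside $T$, and set
$$\phi=(c_{\bar j_0}-R^{\bar j_0})\prod_{j\in V\setminus\{j_0\}}(R^{\bar j}-g_{\bar j}).$$
Then $E(\phi\mid\mathbf A)$ vanishes unless $j_0$ is the only missing attribute in $V$. On that event, which has probability at least $\delta^{|V|}$, it is at least $\delta^{|V|}$. On the same event, $E(f_t\mid\mathbf A)$ is constant, with absolute value
$$(t_i-g_i)\prod_{l\in H}(c_l-t_l)\ge(\mu_i-g_i)\prod_{l\in H}(c_l-\mu_l)\ge\delta^{(w+1)|T|}.$$
So $|Ef_t\phi|\ge\delta^{(3w+1)|T|}$ for every admissible $t$. The function $\phi$ is a combination of at most $2^{w|T|}$ of the monomials in (4.1), with coefficients in $[-1,1]$. Since $\delta\le1/2$, we obtain $D(i,H)\ge\delta^{(4w+1)|T|}\ge a^{|T|}$. ∎

Let $\mathcal E$ be the event that $|\hat D-D|\le a^{h+1}/3$ for all pairs and $|\hat\mu_i-\mu_i|\le a^2/12$ for all items. If Step 1 does not abstain, let $Z\subseteq[k]$ be the set of anchors $j$ for which a new subject has $\xi^j=0$ under the true parameter.

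**Lemma 6.3.** *For every $\theta$, $P(\mathcal E)\ge1-\alpha/4$ once $n$ exceeds a constant multiple of $\log m$. On $\mathcal E$, the following hold.*

*(a) If $\theta$ is regular, Step 1 does not abstain and $\tilde Q\sim Q$.*

*(b) Let $\theta$ be arbitrary, and suppose that Step 1 does not abstain. Then $\hat\mu_j-g_j\ge b$ for every anchor $j$, and*
$$P(j\in Z,\ Z\cap H=\emptyset)\ge a^{|H|+1}/3\qquad(H\subseteq[k],\ |H|\le h,\ j\in[k]\setminus H).\tag{6.1}$$
*If also $\tilde Q\nsim Q$, then $Z$ is always a union of members of a family $\mathcal F$ of at most $k$ subsets of $[k]$ that does not contain all $k$ singletons.*

*Proof.* In (4.1), write $t_i=\mu_i+x_i(1-\mu_i)$ and $t_l=x_l\mu_l$ with $x\in[0,1]^T$. In both settings, $D$ is then built by maxima, minima and absolute values from polynomials in the moments $E\prod_{l\in S}R^l$ with $|S|\le(w+1)(h+1)$. The degrees, coefficients and numbers of terms are bounded by constants. So $D$ is Lipschitz in these moments for the maximum norm, with a constant Lipschitz bound. Hoeffding's inequality [6] and a union bound give the first claim.

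On $\mathcal E$, Lemma 6.2(a) shows that every witnessed pair satisfies
$$d_T\,\pi(i,H)\ge a^{|H|+1}/3,\qquad\text{and hence}\qquad q_i\not\subseteq\bigcup_{l\in H}q_l.\tag{6.2}$$
Conversely, every pair covered by Lemma 6.2(b) is witnessed. For regular $\theta$, this includes all pairs $(i,\{l\})$ with $q_i\not\subseteq q_l$, so $\tilde Q\sim Q$. It also includes all the pairs checked at the end of Step 1. This proves (a).

For (b), inequality (6.1) is a case of (6.2). For distinct anchors $i$ and $j$, the pair $(i,\{j\})$ is witnessed. Hence $\mu_j-g_j=d_jP(\xi^j=1)\ge a^2/3$, and $\hat\mu_j-g_j\ge b$.

Let $F_t$ be the set of anchors that require attribute $t$ under $Q$, and let $\mathcal F=\{F_1,\dots,F_k\}$. Then $Z=\bigcup_{t:A^t=0}F_t$. Suppose that $\mathcal F$ contains all singletons. After permuting the columns of $Q$, we have $q_j=\{j\}$ for each anchor $j$.

If $j\notin\tilde q_i$, then $(j,\{i\})$ is witnessed, so $j\notin q_i$. Thus $q_i\subseteq\tilde q_i$. If $j\in\tilde q_i$, then $(i,\tilde q_i\setminus\{j\})$ is witnessed, so $j\in q_i$. Hence $Q=\tilde Q$, which proves the last assertion. ∎

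**Lemma 6.4.** *Condition on the first $n$ subjects, and suppose that Step 1 does not abstain. Fix a nonempty $F$ and a set $G$ with $|G|\ge2$.*

*(a) If $\theta$ is regular and $\tilde Q\sim Q$, then $P\{U(F,G)\le\beta\}\le e^{-\zeta|F||G|}$.*

*(b) For any $\theta$, given attribute profiles with $F\subseteq Z_r$ for all $r\in G$, we have $P\{U(F,G)>\beta\}\le e^{-\zeta|F||G|}$.*

*Proof.* Let $\bar V$ be an average of $\ell$ variables in $[-1,1]$, each with conditional mean at least $2\beta$ given the past. Hoeffding's lemma gives
$$Ee^{-\lambda(\bar V-2\beta)}\le e^{\lambda^2/(2\ell)}\qquad(\lambda>0),$$
so $P(\bar V\le\beta)\le e^{-\ell\beta^2/2}$. If the conditional means are zero, the same argument bounds $P(\bar V>\beta)$. By Jensen's inequality, both bounds extend to convex combinations of such averages.

Statistic (3.3) is an average of $\ell=|F||G|$ terms. Following [6], statistic (4.2) is a convex combination of averages of $\ell=|F|\lfloor|G|/2\rfloor$ terms, each using disjoint pairs of subjects. In both cases $\ell\ge|F||G|/3$, so it remains to check the conditional means.

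In (a), reveal the terms one at a time, together with the attributes on which they depend. By A3 and A4, a term of (3.3) has conditional mean at least $\delta^2\ge2\beta$. A term of (4.2) has conditional mean
$$d_jd_{j^*}P(A_r^j\ne A_{r'}^j\mid\text{past})\ge\delta^3=2\beta .$$
In (b), the terms of each average are independent with mean zero. ∎

The next two propositions are the core of the upper bounds. They are proved in the Appendix. In both, $\mathcal F$ is a family of at most $k$ subsets of $[k]$ that does not contain all singletons, and $Z$ is a random union of members of $\mathcal F$.

Call $j$ *deficient* if $\{j\}\notin\mathcal F$, and let $u\ge1$ be the number of deficient elements. Call $F\in\mathcal F$ *large* if $|F|\ge2$ and $|F|\log(ek/|F|)>\varepsilon n$. With $C_2=16(C_1+1)/\alpha$, consider the condition
$$P(F\subseteq Z)\le C_2\Bigl\{e^{-\zeta|F|/2}+\frac{\log(ek/|F|)}n\Bigr\}\qquad(\emptyset\ne F\subseteq[k]).\tag{6.3}$$

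**Proposition 6.5.** *There are constants $h\ge w$ and $\tau,\varepsilon>0$ with the following property. If (6.1) and (6.3) hold, then at least $u/2$ deficient elements $j$ satisfy*
$$P(j\in F\subseteq Z\text{ for some large }F)\ge\tau .$$
*In particular, $\varepsilon n<k$.*

**Proposition 6.6.** *Assume (6.1) and (6.3). For $z\subseteq[k]$, let $y(z)\in[-1,1]^k$ satisfy $y^j(z)\ge b$ for all $j\in z$. Let $Z_1,\dots,Z_n$ be independent copies of $Z$. If $n$ exceeds a constant multiple of $\sqrt k$, then with probability at least $1-\alpha/4$ there are $r\ne r'$ such that $\langle y(Z_r),y(Z_{r'})\rangle>2\kappa$.*

### 6.2. Proof of the theorems

*Proof of Theorem 2.3.* Draw $F_1,\dots,F_{k-1}$ independently from $\mathbf p$, and put $F_k=[k]$. Consider the population in which a subject draws $t$ uniformly from $[k-1]$ and has $X=F_t$. It is reducible. By Lemma 6.1, the probability of reporting $Q$, averaged over the sets $F_t$, is at most $\alpha$.

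Given that the $N$ subjects draw distinct indices, their profiles are independent with distribution $\mathbf p$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, this event has probability
$$\prod_{r=0}^{N-1}\Bigl(1-\frac r{k-1}\Bigr)\ge\exp\Bigl\{-\frac{N(N-1)}{k-1}\Bigr\}\ge e^{-N^2/k}.$$
The inequality follows. If $N<\sqrt k$, then $N\le k/2$ and the bound is below $e\alpha<1-\alpha$. ∎

*Proof of Theorem 2.4.* If $\Delta^2<2k$, apply Theorem 2.3 to independent fair attributes. Assume that $\Delta^2\ge2k$, and put $L=\lfloor\Delta/(3J)\rfloor$. Since $N\ge1$, we have $\Delta\ge18J$. Hence $L\ge\Delta/(6J)$ and
$$N\le L^{J/(J+1)}/3.\tag{6.4}$$

*Two weight distributions.* Let $\sigma_0$ put mass $2^{-1/2}$ at zero and spread the rest uniformly on $[0,1]$. Its Gaussian quadrature with $J$ nodes is a probability measure $\sigma_1$ on $J$ points of $(0,1)$, with the same moments up to order $2J-1$ [15, Sections 3.3–3.4]. Let $x_J>0$ be the smallest node, and set $\delta_J=x_J^J/8$.

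*The diversified populations.* Arrange $2JL$ of the attributes in $JL$ cells of size two. The other attributes are independent fair coins throughout. Introduce $J$ groups of $L$ labels. Each subject draws one label uniformly from each group, giving a vector $\mathbf t=(t_1,\dots,t_J)$. Given $\mathbf t$, the cells are independent.

We describe one cell, written $\{1,2\}$. Attach to each label $t$ three weights $f_t(\emptyset)$, $f_t(\{1\})$ and $f_t(\{2\})$. All weights, over all labels and cells, are independent. They are drawn once and shared by all subjects. Let the set $x$ of missing attributes in the cell have distribution
$$\rho_{\mathbf t}(x)=\frac18\prod_{v=1}^Jf_{t_v}(x)\qquad(x=\emptyset,\{1\},\{2\}),$$
with the remaining mass on $\{1,2\}$.

Draw the weights from $\sigma_1$. All four probabilities are then at least $\delta_J$. So A4 holds with $\delta=\delta_J$ given $\mathbf t$, and therefore also unconditionally. Moreover $\Delta(\mathbf p)^2\le(2JL)^2+k\le\frac49\Delta^2+\frac12\Delta^2\le\Delta^2$.

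*The reducible populations.* Now draw the weights from $\sigma_0$. For each label $t$, define a set $F_t$ cell by cell:
$$1\in F_t\iff f_t(\emptyset)=f_t(\{2\})=0,\qquad 2\in F_t\iff f_t(\emptyset)=f_t(\{1\})=0 .$$
Put $\chi_t(j)=-1$ if $j\in F_t$, and $\chi_t(j)=1$ otherwise. Then $\chi_t(j)$ is a fair sign independent of $f_t(\{j\})$. Replace $\rho_{\mathbf t}$ by
$$\nu_{\mathbf t}(\emptyset)=\rho_{\mathbf t}(\emptyset),\qquad \nu_{\mathbf t}(\{j\})=\rho_{\mathbf t}(\{j\})\Bigl\{1-\prod_{v=1}^J\chi_{t_v}(j)\Bigr\}\quad(j=1,2).$$
These masses sum to at most $5/8$, and the remainder goes to $\{1,2\}$.

If $j\in F_{t_v}$ for some $v$, then both patterns that omit $j$ have probability zero. Thus $X\supseteq\bigcup_vF_{t_v}$. If the pattern $\{j\}$ has positive probability, then the product of signs is $-1$, so $j\in F_{t_v}$ for some $v$.

Hence $X$ is a union of sets $F_t$, whole cells, and singletons outside the cells. There are $JL+JL+(k-2JL)=k$ such sets. So this population is reducible, whatever the weights.

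*Comparison.* Let $\mathcal G$ be the event that every subject has a label drawn by no other subject, and that no label is drawn by more than $J$ subjects. By (6.4),
$$P(\mathcal G^c)\le N\Bigl(\frac NL\Bigr)^J+JL\binom N{J+1}L^{-J-1}\le\frac{2N^{J+1}}{L^J}\le\frac14 .$$
Fix label vectors $\mathbf t(1),\dots,\mathbf t(N)$ in $\mathcal G$, one cell, and patterns $x_1,\dots,x_N$. We claim that
$$E_{\sigma_0}\prod_r\nu_{\mathbf t(r)}(x_r)=E_{\sigma_0}\prod_r\rho_{\mathbf t(r)}(x_r)=E_{\sigma_1}\prod_r\rho_{\mathbf t(r)}(x_r).\tag{6.5}$$

The difference $\nu_{\mathbf t}(x)-\rho_{\mathbf t}(x)$ is a linear combination of the two products $\prod_vf_{t_v}(\{j\})\chi_{t_v}(j)$, $j=1,2$. It vanishes when integrated over the weights of any one label in $\mathbf t$. Each subject has a label whose weights appear in no other factor. We may therefore replace the factors one at a time, which gives the first equality.

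The middle product is a polynomial of degree at most $J$ in each of the independent weights. The second equality follows because $\sigma_0$ and $\sigma_1$ share their first $J$ moments.

The cells are independent given the labels. By (6.5), the two experiments, averaged over the weights, give the same distribution of the data on $\mathcal G$. By Lemma 6.1, the average probability of reporting $Q$ in the diversified populations is at most $\alpha+1/4\le1/2$. At least one of them attains this bound. ∎

*Proof of Theorems 3.1 and 4.1.*

*Honesty.* We may assume (3.1). Let $\theta$ be arbitrary. Condition on the first $n$ subjects, and suppose that $\mathcal E$ holds and that Step 1 passes with $\tilde Q\nsim Q$. By Lemma 6.3, it suffices to show that the rule then reports with conditional probability at most $\alpha/2$.

Suppose first that (6.3) fails for some $F$ of size $s$. The number of subjects with $F\subseteq Z_r$ is then binomial with mean at least $16n_s/\alpha$. By Chebyshev's inequality, it is at least $n_s$ except with probability $\alpha/4$. Let $G$ consist of the first $n_s$ such subjects. By Lemma 6.4(b), $U(F,G)>\beta$ has conditional probability at most $e^{-\zeta C_1}\le\alpha/4$. So Step 2 is passed with probability at most $\alpha/2$.

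Suppose next that (6.3) holds. By Lemma 6.3(b), both propositions apply. In particular $\varepsilon n<k$, so Step 3 is carried out. Put
$$y^j(z)=\hat\mu_j-g_j-d_j\mathbf 1(j\notin z).$$
Then $y^j(Z)$ is the conditional mean of $\hat\mu_j-R^j$ given the profile. It lies in $[-1,1]$ and is at least $b$ for $j\in Z$.

By Proposition 6.6, except with probability $\alpha/4$, some two subjects have $\langle y(Z_r),y(Z_{r'})\rangle>2\kappa$. Take the first such two. Given all profiles, $K_{rr'}$ has this inner product as its mean and has variance at most $k$. Thus $P(K_{rr'}\le\kappa)\le k/\kappa^2$, which is at most $\alpha/4$ by (3.1). So Step 3 is passed with probability at most $\alpha/2$.

*Confirmation.* Let $\theta$ be regular and assume (3.4) with $C$ large. Since $\Delta(\mathbf p)\ge\sqrt k$ and $\log(ek)\le2\sqrt k$, condition (3.1) holds. On $\mathcal E$, Step 1 passes with $\tilde Q\sim Q$.

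By the definition of $n_s$,
$$\binom n{n_s}\le\Bigl(\frac{en}{n_s}\Bigr)^{n_s}\le e^{\zeta sn_s/2},\qquad\binom ks\le\Bigl(\frac{ek}s\Bigr)^s\le e^{\zeta sn_s/4}.$$
By Lemma 6.4(a), Step 2 abstains with probability at most
$$\sum_{s=1}^k e^{-\zeta sn_s/4}\le\sum_{s\ge1}(\alpha/8)^s\le\alpha/4 .$$

If Step 3 is carried out, then $n<k/\varepsilon$. For large $C$, (3.4) then forces $n\ge(C/3)\Delta\log^{3/2}(ek)$, where $\Delta=\Delta(\mathbf p)$. Consequently
$$\kappa\ge(Cb^2\varepsilon/12)\,\Delta\sqrt{\log(ek)}.\tag{6.6}$$
On $\mathcal E$, the anchors are a fixed set of $k$ pure items of $Q$. For that set, $E\sum_j(\hat\mu_j-\mu_j)^2\le k/(4n)$. So, except with probability $\alpha/4$, the sum is at most $k/(\alpha n)\le\kappa/2$.

Given the first $n$ subjects, this sum is the mean of $K_{rr'}$. Also, $K_{rr'}$ is a sum of independent terms, one for each group $B$ of the optimal partition in Definition 2.2, bounded in absolute value by $|B|$. By Hoeffding's inequality, Step 3 abstains with probability at most
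$$(k/\varepsilon)^2\exp\{-\kappa^2/(8\Delta^2)\}.$$
By (6.6), this is at most $\alpha/4$ for large $C$. The four exceptional probabilities sum to at most $\alpha$. ∎

## Appendix: Technical proofs

*Proof of Proposition 6.5.* We first fix the constants. Let $\gamma=\zeta/\{4\log(1/a)\}\le1$ and $v_1=\lceil4/\gamma\rceil$. Choose an integer $v_0\ge1$ such that
$$2C_2\,s\,e^{-\zeta s/2}\le\frac a9e^{-\zeta s/4}\qquad\text{for all }s\ge2^{v_0}.$$
Set
$$h=\max\{w,2^{v_0+v_1}\},\qquad\tau=\frac a9e^{-\zeta h/4},\qquad\varepsilon=\frac\tau{2C_2}.$$

The family $\mathcal F$ contains $k-u$ singletons, so it has at most $u$ members of size two or more. Only these can contain a deficient element. Define
$$\lambda_j=\sum_{F\in\mathcal F:\,j\in F}\frac1{|F|}.$$
The sum of $\lambda_j$ over the deficient elements is at most $u$. Hence at least $u/2$ of them have $\lambda_j\le2$. Fix such a $j$.

Let $m_j(L)$ be the number of members of $\mathcal F$ that contain $j$ and have size at most $L$. Then
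$$\sum_{v\ge0}\frac{m_j(2^v)}{2^v}=\sum_{F\ni j}\ \sum_{v:\,2^v\ge|F|}2^{-v}\le2\lambda_j\le4 .$$
So some $L=2^v$ with $v_0\le v<v_0+v_1$ has $m_j(L)\le\gamma L$. Note that $L\le h$.

Choose an element other than $j$ from each of these $m_j(L)$ members, and let $H$ be the set of chosen elements. Since $|H|\le\gamma L\le h$, (6.1) gives
$$P(j\in Z,\ Z\cap H=\emptyset)\ge\frac a3\,a^{\gamma L}=\frac a3e^{-\zeta L/4}.\tag{A.1}$$
On this event, $j$ lies in some member $F\subseteq Z$. That member misses $H$, so $|F|>L$.

By (6.3) and $\lambda_j\le2$, the members that are not large contribute at most
$$\sum_{\substack{F\ni j,\ |F|>L\\F\text{ not large}}}\frac1{|F|}\cdot|F|\,P(F\subseteq Z)\le2C_2\Bigl(\max_{s>L}se^{-\zeta s/2}+\varepsilon\Bigr)\le\frac{2a}9e^{-\zeta L/4}.$$
Subtracting this from (A.1) leaves at least $(a/9)e^{-\zeta L/4}\ge\tau$ for the large members.

In particular a large member exists. Since $s\log(ek/s)\le k$ for $1\le s\le k$, it follows that $\varepsilon n<k$. ∎

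*Proof of Proposition 6.6.* Call two sets $z,z'$ *close* if $\langle y(z),y(z')\rangle>2\kappa$. Let $Z'$ be an independent copy of $Z$. We first show that, for every collection $\mathcal B$ of subsets of $[k]$ with $P(Z\in\mathcal B)\le\tau/4$,
$$\omega:=P(Z,Z'\text{ are close and neither is in }\mathcal B)\ge\frac{b^2\tau^2}{32k}.\tag{A.2}$$

All sums over $F$ below run over the large members of $\mathcal F$. There are at most $u$ of them, and each has size greater than $s_0=\varepsilon n/\log(ek)$. Note that $2\kappa=b^2s_0/2$.

Put $W(z)=\sum_{F\subseteq z}|F|$. Define $\psi_F(z)=\sqrt{|F|/W(z)}$ if $F\subseteq z$ and $z\notin\mathcal B$, and $\psi_F(z)=0$ otherwise. Let
$$\Gamma(z,z')=\sum_F\psi_F(z)\psi_F(z'),\qquad\Sigma=\sum_F|F|\{E\psi_F(Z)\}^2 .$$
Since $\sum_F\psi_F(z)^2\le1$, we have $0\le\Gamma\le1$. Also $\Gamma$ vanishes if either argument is in $\mathcal B$.

Let $V(z)$ be the number of deficient elements lying in a large member contained in $z$. Then $V\le\min(u,W)$, so $\sqrt W\ge V/\sqrt u$. By Proposition 6.5, $EV(Z)\ge\tau u/2$. Hence
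$$\sum_F\sqrt{|F|}\,E\psi_F(Z)=E\bigl\{\sqrt{W(Z)}\,\mathbf 1(Z\notin\mathcal B)\bigr\}\ge\frac{\tau u/2-\tau u/4}{\sqrt u}=\frac{\tau\sqrt u}4 .$$
The sum has at most $u$ terms, so the Cauchy–Schwarz inequality gives $\Sigma\ge\tau^2/16$.

By independence,
$$E\bigl\{\Gamma(Z,Z')\langle y(Z),y(Z')\rangle\bigr\}=\sum_F\sum_{j=1}^k\bigl\{E\psi_F(Z)y^j(Z)\bigr\}^2\ge b^2\Sigma .$$
For the inequality, keep only the terms with $j\in F$, for which $y^j(Z)\ge b$ whenever $\psi_F(Z)>0$.

On the other hand, the left side is at most $2\kappa\,E\Gamma(Z,Z')+k\omega$, and
$$E\Gamma(Z,Z')=\sum_F\{E\psi_F(Z)\}^2\le\Sigma/s_0 .$$
Thus $k\omega\ge b^2\Sigma/2$, which proves (A.2).

It remains to find two close sets in the sample. Split it into two parts of size $n'=\lfloor n/2\rfloor$. Put $x=\log(8/\alpha)$, and let
$$\mathcal B=\{z:P(z,Z'\text{ are close})>x/n'\}.$$

*Case 1: $P(Z\in\mathcal B)\ge x/n'$.* The first part contains a member of $\mathcal B$ except with probability $e^{-x}$. Given such a member, the second part contains a set close to it except with probability $e^{-x}$. The total is $\alpha/4$.

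*Case 2: $P(Z\in\mathcal B)<x/n'$.* We may assume that $x/n'\le\tau/4$, so (A.2) applies. Let $Y$ count the close pairs with one member in each part and neither member in $\mathcal B$. Then $EY=n'^2\omega$. The indicators of two pairs sharing one member have covariance at most $\omega x/n'$, and those of disjoint pairs are independent. Hence $\operatorname{Var}Y\le(1+2x)EY$, and
$$P(Y=0)\le\frac{1+2x}{n'^2\omega}\le\frac{32(1+2x)k}{b^2\tau^2n'^2}.$$
This is at most $\alpha/4$ once $n$ exceeds a constant multiple of $\sqrt k$. ∎
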